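# Replications Matter: The Exact Exponent for Certifying Gaussian Debiasing from Three Retrained Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-adjusting debiasing (VAD; Fan, Si and Zhang, 2023) corrects maximization bias with a few retrained models and no test labels. Its theory assumes that true and predicted logits are jointly Gaussian, yet only the predicted logits can be tested. We determine how much such a test can guarantee with three models. We assume a logistic link and independent retrainings whose logits are unbiased and obey a second-moment bound. Suppose the three logits are within Kolmogorov distance $\delta$ of a fixed Gaussian model. For every selection rate outside a discrete set, the worst-case calibration error of the Gaussian-exact form of VAD is
$$(\log 1/\delta)^{-\gamma+o(1)},\qquad \gamma=2-4/\rho_*\approx0.838,$$
where $\rho_*\approx3.442$ solves $(2\cos(\pi/\rho))^\rho=2$. At these selection rates, any method that certifies accuracy $\varepsilon$ from the scores of three models needs $\exp(\varepsilon^{-1/\gamma+o(1)})$ independent unlabeled ads, and a normality test attains this. With four models, $\exp(O(\log^2(1/\varepsilon)))$ ads suffice.

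## 1 Introduction

An advertising platform bids on the ads that its model ranks highest. Selection favors positive errors, so even unbiased scores overstate the value of the chosen ads. Fan, Si and Zhang (2023) correct this maximization bias in three steps:

(1) Train $S$ copies of the model.

(2) Score unlabeled test ads with every copy, and estimate a shrinkage factor from the disagreement.

(3) Serve the top $\alpha$ fraction under the first model, with shrunken logits.

They derive the correction for jointly Gaussian true and predicted logits, and recommend $S=2$. They support the Gaussian hypothesis with a Kolmogorov–Smirnov test on the logits of single models. That test alone cannot establish calibration.

**Example 1.** Give each ad a magnitude $g\sim|\mathcal N(0,1)|$, and let every training run score it $+g$ or $-g$. Its true logit is its expected score. In population A, one third of the ads always score $-g$, and the rest score $+g$ with probability $3/4$. Population B is the mirror image. Both have standard normal scores and the same joint law for two runs. Yet ads scored $2$ have true click rate $0.731$ in A and $0.677$ in B.

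The natural repair is to test the models jointly. By recent rigidity theorems (Newman, 2026a; Zheng and Zhou, 2026), *exact* joint normality forces the whole Gaussian model, including the unobserved logits. A finite sample only establishes approximate normality, so everything depends on how stable this rigidity is. Our contributions, under Assumption 3.1, are as follows.

(1) We bound the calibration error that a three-model test can miss by $(\log1/\delta)^{-\gamma+o(1)}$.

(2) We construct populations that attain this bound for every $\alpha$ outside a discrete set. They also give the exact stability exponent of Gaussian rigidity from three coordinates.

(3) For these $\alpha$, we deduce that certification from scores needs exponentially many ads when $S\le3$, whatever the method. When $S=4$, quasi-polynomially many suffice.

## 2 Related Work

Fan, Si and Zhang (2023) quantify maximization bias for Gaussian features. Li and Sur (2025) obtain calibrated predictors for Gaussian designs by averaging the link over the unexplained part of the logit. Our predictor (1) is that formula, written with the VAD parameters. Both analyses take Gaussianity as given.

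The closest work concerns infinite exchangeable sequences. Newman (2026a) proved that four jointly Gaussian coordinates force the sequence to be Gaussian, and conjectured that two suffice. Zheng and Zhou (2026) proved the conjecture using Hardy's uncertainty principle. Newman (2026b) obtained further rigidity theorems. These results concern exact laws, and we know of no published rate for approximately Gaussian triples. We share with Zheng and Zhou the strategy of bounding the transform of the directing measure. Proposition 4.2 is a quantitative form of Newman's four-point theorem.

The classical analogue is the stability of Cramér's decomposition theorem, where the sharp rate is $(\log1/\delta)^{-1/2}$ (Sapogov, 1951; Maloshevskii, 1968). Our analytic tools, including indicators and slowly varying orders, are standard (Levin, 1964). The construction adapts two algebraic ideas. One is Pólya's (1928) multiplier, which turns a positive form into one with positive coefficients. The other is the reuse of a single multiplier for all powers, familiar from preordered semirings (Strassen, 1988; Fritz, 2023).

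## 3 Preliminaries and Problem Setting

Let $\phi(x)=(1+e^{-x})^{-1}$. Fix $\mu\in\mathbb R$, $\sigma,\tau>0$ and $\alpha\in(0,1)$. A *population* is a random probability measure $P$ on $\mathbb R$. It represents the law, over training runs, of the logit assigned to a random test ad.

**Assumption 3.1 (Unbiased replications).** Given $P$, the logits $L_1,L_2,\dots$ are i.i.d. with law $P$. The true click probability is $\phi(\theta)$, where $\theta$ is the mean of $P$. Moreover, $\mathbb E(L_1-\mu)^2\le2(\sigma^2+\tau^2)$.

Unbiased logits are also assumed in the derivation of VAD. The moment bound stops undetectably rare outliers from moving $\theta$.

Let $Q_S$ be the law of $(L_1,\dots,L_S)$. The *Gaussian population* has $P=\mathcal N(\Theta,\sigma^2)$ with $\Theta\sim\mathcal N(\mu,\tau^2)$, and we write $\Gamma_S$ for its score law. With the VAD factor $\lambda=\tau^2/(\sigma^2+\tau^2)$, the predictor
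$$f_G(l)=\mathbb E\,\phi\big(\lambda l+(1-\lambda)\mu+\sigma\sqrt\lambda\,Z\big),\qquad Z\sim\mathcal N(0,1),\tag{1}$$
is increasing and is exactly calibrated on that population. VAD is (1) without the term in $Z$.

We select the top $\alpha$ fraction by $L_1$, breaking ties at random. With $d_K$ the supremum distance between distribution functions, define
$$\mathcal E=\frac{\mathbb E[f_G(L_1)\mid\text{selected}]}{\mathbb E[\phi(\theta)\mid\text{selected}]}-1,\qquad \Delta_S(\delta)=\sup_{d_K(Q_S,\Gamma_S)\le\delta}|\mathcal E|.$$
All suprema are over populations satisfying Assumption 3.1.

Let $n$ and $\Phi$ be the standard normal density and distribution function, and let $q$ be the $(1-\alpha)$-quantile of $\Gamma_1$. Put
$$D(\theta)=\phi^{(4)}(\theta)\,\Phi\Big(\frac{\theta-q}\sigma\Big)+\frac4\sigma\,\phi'''(\theta)\,n\Big(\frac{\theta-q}\sigma\Big).$$
We call $\alpha$ *regular* if $\mathbb ED(\Theta)\ne0$. The other values form a discrete subset of $(0,1)$, as shown in Appendix A.1.

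## 4 Quantifying the Residual Calibration Error

The function $(2\cos(\pi/\rho))^\rho$ increases on $[3,\infty)$. It equals $1$ at $\rho=3$ and $4$ at $\rho=4$. Let $\rho_*$ be the point where it equals $2$, and let $\gamma=2-4/\rho_*$.

**Theorem 4.1.** *Under Assumption 3.1, the following hold as $\delta\to0$.*

*(a) For every $\alpha$, $\Delta_3(\delta)\le(\log1/\delta)^{-\gamma+o(1)}$. For regular $\alpha$,*
$$\Delta_3(\delta)=(\log1/\delta)^{-\gamma+o(1)}.$$

*(b) The noise laws satisfy*
$$\sup_{d_K(Q_3,\Gamma_3)\le\delta}\mathbb E\,d_K\big(P,\mathcal N(\theta,\sigma^2)\big)=(\log1/\delta)^{-\gamma/2+o(1)}.$$

*Both lower bounds hold even if $Q_3$ must be within $\delta$ of $\Gamma_3$ in total variation.*

**Remark.** The following outline explains the exponent. Full proofs are in Appendix A.

1. Let $H$ be the moment generating function of an ad's noise, divided by the Gaussian one. Three replications show that $H(z_1)H(z_2)H(z_3)$ has mean close to $1$ when $z_1+z_2+z_3=0$. At $(z,\bar z,-2\operatorname{Re}z)$ this product is nonnegative, so it is rarely large. Thus $u=\log|H(z)H(-z)|$ nearly satisfies $2u(z)+u(2\operatorname{Re}z)\le0$. If $u$ is subharmonic and homogeneous of degree $\rho$ with $u(1)=-1$, then $u(e^{i\pi/\rho})\ge1$. This forces $(2\cos(\pi/\rho))^\rho\ge2$.

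2. The lower bound must turn that inequality into a positive mixture whose mean is $1$ to exponential accuracy. We build it by inserting complex zeros one scale at a time, through exact identities.

A fourth model changes the type of the rate.

**Proposition 4.2.** *Under Assumption 3.1, for every $\alpha$ there is $c>0$ such that $\Delta_4(\delta)\le\exp(-c\sqrt{\log1/\delta})$ for small $\delta$.*

## 5 Certified Variance-Adjusting Debiasing

Suppose we observe $m$ independent draws from $Q_S$. This describes $m$ unlabeled ads when training noise is independent across ads. An *$\varepsilon$-certificate* is any rule that either abstains or reports a click rate for the selected set. It may know $\mu,\sigma,\tau$, and it must meet two requirements:

- On every population satisfying Assumption 3.1, it reports a value with relative error above $\varepsilon$ with probability at most $1/10$.
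- On the Gaussian population, it abstains with probability at most $1/10$.

Let $m_S(\varepsilon)$ be the least $m$ for which such a rule exists.

**Algorithm 1 (Certified VAD).**

1. Compute the empirical law $\hat Q_S$ of the $m$ score vectors.
2. If $d_K(\hat Q_S,\Gamma_S)>m^{-1/3}$, abstain.
3. Otherwise serve $f_G(L_1)$, and report its mean on the selected set under $\Gamma_1$.

**Corollary 5.1.** *For regular $\alpha$, as $\varepsilon\to0$,*
$$m_2(\varepsilon)\ge m_3(\varepsilon)=\exp\big(\varepsilon^{-1/\gamma+o(1)}\big),\qquad m_4(\varepsilon)\le\exp\big(C\log^2(1/\varepsilon)\big).$$
*Here $1/\gamma\approx1.19$. Algorithm 1 attains both upper bounds.*

## 6 Conclusion

For unbiased independent replications and regular selection rates, we found the exact exponent with which three models can certify Gaussian debiasing. No other use of their scores improves it. Four is the least number of models for which certification is subexponential.

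The results are asymptotic and worst-case, so they do not say that VAD performs poorly on a particular dataset. We have not determined the $o(1)$ terms or the rate at the exceptional values of $\alpha$.

## A Proofs

### A.1 Notation and reductions

Rescale so that $\mu=0$ and $\sigma=1$, absorbing the change into $\phi$, $\tau$ and $q$. Constants never depend on $\delta$ or on the population.

The selected set and $\{L_1>q\}$ are nested, and their probabilities differ by at most $\delta$. Also, $f_G$ is bounded and monotone. It therefore suffices, up to $O(\delta)$, to estimate
$$\mathrm{gap}=\mathbb E[\phi(\theta);L_1>q]-\mathbb E[\phi(\Theta)\Phi(\Theta-q)].$$

**Regular values.** Let $\pi_0$ be the density of $\Theta$. The function $q\mapsto\mathbb ED(\Theta)$ is entire, with derivative $n*(3\phi^{(4)}\pi_0+4\phi'''\pi_0')$. The expression in parentheses is nonzero at the two simple zeros of $\phi'''$. Gaussian convolution is injective, so the function is nonconstant and its zeros are isolated.

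**Triples.** For $\xi=(y,w)\in\mathbb C^2$, let $z_1,z_2,z_3$ be the roots of $z^3-yz-w$. Their power sums of orders $1,2,3,4,6$ are
$$0,\quad 2y,\quad 3w,\quad 2y^2,\quad 2y^3+3w^2.\tag{2}$$
Write $K\circ\xi=(K^2y,K^3w)$ and $\langle\xi\rangle=\max(|y|^{1/2},|w|^{1/3})$. The latter is within a factor $2$ of $\max_j|z_j|$.

For entire $H$, the function
$$T_H(\xi)=H(z_1)H(z_2)H(z_3)$$
is entire. For real $\xi$, the roots are all real or have the form $(z,\bar z,-2\operatorname{Re}z)$. Hence $T_H\ge0$ on $\mathbb R^2$ whenever $H>0$ on $\mathbb R$.

With $E_k(z)=(1-z)\exp(z+\dots+z^k/k)$, (2) gives
$$\prod_jE_3(z_j/\zeta)=E_1(y/\zeta^2+w/\zeta^3).\tag{3}$$

### A.2 A growth lemma

**Lemma A.1.** *Let $3<\rho<\rho_*$ and $\Lambda>0$. Let $F$ be entire, even and positive on $\mathbb R$, with $F(0)=1$. Put $u=\log|F|$ and $M(r)=\max_{|z|\le r}u$. Suppose that $u\le\Lambda$ on $[-2R,2R]$ and*
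$$2u(z)+u(2\operatorname{Re}z)\le2\Lambda\qquad(|z|\le R).\tag{4}$$
*Then $M(r)\le C_\rho\big(\Lambda+(r/R)^\rho M(R)\big)$ for $r\le R$.*

*Proof.* Fix $r_0\le R$ with $M(r_0)\ge2\Lambda$. We must show that $M(R)\ge c(R/r_0)^\rho M(r_0)$.

Since $u(0)=0$, the Jensen and Poisson–Jensen formulas give
$$\int_0^{2\pi}|u(re^{i\vartheta})|\,d\vartheta\le CM(r),\qquad\frac1r\int_0^r|u(x)|\,dx\le CM(4r).\tag{5}$$
Averaging (4) over discs of radius $r$ gives
$$M(r)\le\frac Cr\int_0^{4r}|u(x)|\,dx\qquad(r_0\le r\le R/2).\tag{6}$$
On both axes $u\le\Lambda$. Harmonic measure in a quarter disc therefore gives, for some $C_1\ge1$,
$$M(r)\le C_1(r/r')^2M(r')\qquad(r_0\le r\le r'\le R).\tag{7}$$

For $p\in[2,\rho]$ put $m(r)=M(r)r^{-p}$. We claim that, uniformly in $p$,
$$\int_{r_1}^{r_2}m(r)\frac{dr}r\le CE,\qquad E=m(r_1)+m(r_2),\quad r_0\le r_1\le r_2\le R.\tag{8}$$
The range above $r_3=r_2/100$ contributes at most $Cm(r_2)$, so assume $r_1<r_3$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $I=[r_1/8,4r_3]$ and is supported in $[r_1/16,8r_3]$.

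Apply Green's identity to $u$ and $\chi(r)r^{-p}\sin p\vartheta$ on the sector $0<\vartheta<\pi/p$. The second function is nonnegative, vanishes on both edges, and is harmonic where $\chi$ is constant. Since $\Delta u\ge0$, (5) yields
$$\int\chi(r)\big(u(r)+u(re^{i\pi/p})\big)r^{-p-1}dr\ge-CE.$$
Set $\kappa=2\cos(\pi/p)$, so that $\kappa\le\sqrt2$ and $\kappa^p\le2-c$. On the real axis put $U=\Lambda-u\ge0$. By (4),
$$\int\chi(r)U(r)r^{-p-1}dr\le\frac12\int\chi(r)U(\kappa r)r^{-p-1}dr+CE.$$
On the right, the part with $\kappa r\in I$ is at most $\kappa^p/2$ times the left side. The remaining part is at most $CE$, by (5) on dyadic intervals. Hence $\int_I|u(x)|x^{-p-1}dx\le CE$. Now (5), (6) and Fubini's theorem prove (8).

For fixed $r$, let $J(t)=\int_{re^{-t}}^{re^t}m(x)\,dx/x$. Then (8) says $J\le CJ'$, and $J(1)\ge c\,m(r)$. So $J'(t)\ge ce^{t/C}m(r)$ for $t\ge1$. We can therefore fix $K$, independent of $p$, such that
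$$\max\{m(r/K),m(Kr)\}\ge2C_1m(r)\quad\text{whenever }[r/K,Kr]\subset[r_0,R].$$

Let $a_j=M(K^{j+1}r_0)/M(K^jr_0)$. By (7), $a_j\ge K^2/C_1$. At $r=K^jr_0$, choose $p$ so that $K^p$ is the point of $[K^2,K^\rho]$ nearest to $a_{j-1}$. Then $m(r/K)\le C_1m(r)$, so the maximum above is $m(Kr)$. This gives $a_j\ge2\min(a_{j-1},K^\rho)$. Thus $a_j\ge K^\rho$ after boundedly many steps, and multiplying the $a_j$ finishes the proof. ∎

### A.3 The upper bounds

Assume $d_K(Q_S,\Gamma_S)\le\delta$, where $S\in\{3,4\}$. Put $R=c_0\sqrt{\log1/\delta}$, and clip all scores to $[-C_0R,C_0R]$. Choose $C_0$ large and then $c_0$ small. Integration by parts and Gaussian tail bounds give
$$\Big|\mathbb Ee^{\sum z_jL_j}-e^{\sum z_j^2/2+\tau^2(\sum z_j)^2/2}\Big|\le e^{-200R^2}\qquad(|z_j|\le10R).\tag{9}$$
By the moment bound and Cauchy–Schwarz, clipping changes $\theta$ by $O(e^{-R^2})$ in $L^1$. In this subsection $P$ and $\theta$ refer to the clipped scores.

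Let $\psi$ be the characteristic function of $P$. The same integration by parts gives, for all real $t$,
$$\mathbb E|\psi(t)|^2\le e^{-t^2}+C(1+|t|R)^2e^{-200R^2}.\tag{10}$$
Define
$$H(z)=e^{-\theta z-z^2/2}\int e^{zl}P(dl),\qquad v=\operatorname{Var}(P)-1.$$
Then $H(0)=1$ and $H'(0)=0$, and $\log|H|\le CR^2$ on any disc of radius $O(R)$.

Fix $\rho\in(3,\rho_*)$, and put $r_*=R^{1-2/\rho}$ and $\Lambda=20\log R$. Let $\varrho$ be the minimum of $r_*$ and the moduli of the zeros of $H$. The symbol $\tilde O$ hides powers of $\Lambda$.

**Lemma A.2.** *There is an event $\Omega$ of probability at least $1-R^{-10}$ on which $|\log H(z)|\le C\Lambda$ for $|z|\le\varrho/2$. Moreover,*
$$\mathbb P(\Omega,\ \varrho<r)\le C\Lambda^4(r/r_*)^6\qquad(r>0).$$

*Proof.* We use Nikolskii's inequality: on an interval, the maximum modulus of a polynomial of degree $k$ is at most $C(k+1)^2$ times its mean modulus.

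On the real box $\langle\xi\rangle\le4R$ we have $T_H\ge0$, and (9) gives $\mathbb ET_H\le2$. By Cauchy's estimates, $T_H$ is within $1$ of a polynomial of degree $O(R^2)$ there. So its expected maximum is $O(R^8)$. Let $\Omega$ be the event that $T_H\le e^\Lambda$ on the box, and work on $\Omega$.

Lemma A.1 applies to $F(z)=H(z)H(-z)$, by the triples $(x,-x,0)$ and $\pm(z,\bar z,-2\operatorname{Re}z)$. By Jensen's formula, $H$ has at most $C\Lambda(1+r/r_*)^\rho$ zeros in $|z|\le r$, for $r\le R$. Dividing out these zeros and applying the Borel–Carathéodory inequality gives, for $|z|\le R/2$,
$$H(z)=\exp\big(c_2z^2+c_3z^3+O(|z|^4/R^2)\big)\prod_{|\zeta|\le R}E_3(z/\zeta),\qquad c_2,c_3\in\mathbb R.\tag{11}$$
Since $\rho<4$, we have $R^{-2}+\sum|\zeta|^{-4}\le C\Lambda\varrho^{-4}$. Thus $\log H=c_2z^2+c_3z^3+O(\Lambda)$ on $|z|\le\varrho/2$. The bound $T_H\le e^\Lambda$ at $(\pm\varrho^2/16,0)$ and $(0,\pm\varrho^3/64)$ gives $|c_2|\varrho^2+|c_3|\varrho^3\le C\Lambda$. This proves the first claim.

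For the second, let $f(w)=T_H(0,w)$ and $s=r_*^3$. By (3) and (11), on $|w|\le2s$,
$$f(w)=e^{aw+O(\Lambda)}\prod_{|\zeta|^3\le4s}(1-w/\zeta^3),\qquad a\in\mathbb R.$$
The product has $k\le C\Lambda$ factors. It equals $A\,Q(w/s)$, where $Q$ is monic, its roots have modulus at most $4$, and $|A|\ge4^{-k}$. By Chebyshev's theorem, $|Q|$ reaches $4^{-k}$ on both $[1,2]$ and $[-2,-1]$. Since $f\le e^\Lambda$ on the real segment, $|A|e^{|a|s}\le e^{C\Lambda}$. Hence $|f|\le e^{C\Lambda}$ on $|w|\le2s$.

So on $|w|\le s$, $f$ is within $1$ of a polynomial of degree $O(\Lambda)$. Put $s'=s/\Lambda$ and $Y=\max_{|w|\le s'}|f|\ge1$. Nikolskii's inequality and Bernstein's bound for polynomial growth off an interval give
$$Y\le C\Lambda^2\Big(1+\frac1{2s}\int_{-s}^sf\Big),\qquad\text{so}\qquad\mathbb E[Y;\Omega]\le C\Lambda^2.$$
For $|w|\le s'/2$ we have $f(w)=1+f'(0)w+O(Y|w/s'|^2)$. Nonnegativity at $w=\pm s'/(2\sqrt Y)$ gives $|f'(0)|\le C\sqrt Y/s'$. A zero of $f$ in $|w|\le r^3$ therefore forces $Y\ge c(s'/r^3)^2$. Markov's inequality completes the proof. ∎

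**Lemma A.3.** *Let $\mathcal A=\Omega\cap\{\varrho\ge\Lambda^4\}$. Then $\mathbb P(\mathcal A^c)=\tilde O(r_*^{-6})$, $\mathbb E[|v|^{5/2};\mathcal A]=\tilde O(r_*^{-5})$, and*
$$\mathrm{gap}=\tfrac1{24}\,\mathbb E[v^2D(\theta);\mathcal A]+\tilde O(r_*^{-5}).\tag{12}$$

*Proof.* Put $Z=\Lambda/\varrho$. Lemma A.2 gives the bound on $\mathbb P(\mathcal A^c)$, and $\mathbb E[Z^k;\mathcal A]=\tilde O(r_*^{-k})$ for $k\le5$. By Schwarz's lemma, $H$ is bounded on $|z|\le1/(2Z)$. So on $\mathcal A$, for $|z|\le4\Lambda^2$,
$$H(z)=1+h_2z^2+h_3z^3+h_4z^4+O(|Zz|^5),\qquad h_k=O(Z^k),\quad h_2=v/2.\tag{13}$$
This gives the moment bound for $v$.

We next control $\mathcal A^c$. Let $t$ be real with $|t|\le4\Lambda^2$. By (9), $\mathbb E|H(it)|^2-1$ and $\mathbb Ev$ are $O(e^{-R^2})$. On $\mathcal A$ we have $|H(it)|^2=1-vt^2+\tilde O(Z^4)$. Since $v\ge-1$, subtraction gives
$$\mathbb E[|H(it)|^2;\mathcal A^c]\le(1+t^2)\,\mathbb P(\mathcal A^c)+\tilde O(r_*^{-4}).$$
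By Cauchy–Schwarz, $\mathbb E[|H(it)|;\mathcal A^c]=\tilde O(r_*^{-5})$.

Fix a real $s$ with $|s|\le2\Lambda^2$, and define
$$b_0=\mathbb E[e^{is\theta};\mathcal A]-e^{-\tau^2s^2/2},\qquad b_k=i^k\,\mathbb E[h_ke^{is\theta};\mathcal A],\qquad V=\mathbb E[h_2^2e^{is\theta};\mathcal A].$$
Take real $t_1+t_2+t_3=s$ with $|t_2|,|t_3|\le1$, and put $p_k=\sum t_j^k$. The factors $H(it_2)$ and $H(it_3)$ are always bounded by $e^{1/2}$. Hence (9) and (13) give
$$b_0+b_2p_2+b_3p_3+b_4p_4+V\sum_{i<j}t_i^2t_j^2=\tilde O(r_*^{-5}).$$
Substitute the three-variable identity
$$6\sum_{i<j}t_i^2t_j^2=-s^4+6s^2p_2-8sp_3+3p_4.$$
As a polynomial in $(t_2,t_3)$, $p_k$ has a nonzero leading form of degree $k$ that does not depend on $s$. Its other coefficients are $\tilde O(1)$. Comparing coefficients from the top degree down gives
$$(b_0,b_2,b_3,b_4)=\tfrac V6\,(s^4,\,-6s^2,\,8s,\,-3)+\tilde O(r_*^{-5}).$$
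Now $s^4-6s^2t^2+8st^3-3t^4=(s-t)^3(s+3t)$. Taking $s=\omega+t$, we obtain for $|\omega|,|t|\le\Lambda^2$
$$\mathbb Ee^{i\omega\theta+itL_1}-e^{-t^2/2-\tau^2s^2/2}=\frac{\omega^4+4\omega^3t}{24}\,e^{-t^2/2}\,\mathbb E[v^2e^{is\theta};\mathcal A]+\tilde O(r_*^{-5}).\tag{14}$$

Replace $\phi$ by $\phi-\phi(\cdot-R^2)$. Replace the indicator of $(q,\infty)$ by that of $(q,R^2)$, convolved with a Gaussian of standard deviation $R^{-10}$. Both sides of (12) change by $O(R^{-10})$.

The two new functions have Fourier transforms of $L^1$ norm $\tilde O(1)$. The first transform decays exponentially, so $|\omega|>\Lambda^2$ is negligible. The range $\Lambda^2<|t|\le R^{11}$ is negligible by (10), and $|t|>R^{11}$ is negligible by the smoothing. Integrating (14) against the two transforms proves (12). ∎

*Proof of the upper bounds in Theorem 4.1.* Lemma A.3 gives $\mathrm{gap}=\tilde O(r_*^{-4})$. Esseen's smoothing inequality with cutoff $R^{10}$, together with (10) and (13), gives $\mathbb E\,d_K(P,\mathcal N(\theta,1))=\tilde O(r_*^{-2})$. Undoing the clipping costs $O(e^{-R^2})$. Finally $r_*^4\asymp(\log1/\delta)^{2-4/\rho}$, and we let $\rho\uparrow\rho_*$. ∎

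*Proof of Proposition 4.2.* The quantity $\mathbb E|\psi'(t)-(i\theta-t)\psi(t)|^2$ is a linear combination of derivatives of the four-score moment generating function at $(it,-it,0,0)$. Its coefficients are polynomial in $t$, and it vanishes for the Gaussian population. The expression inside the modulus equals $e^{i\theta t-t^2/2}\frac d{dt}H(it)$. So (9) and Cauchy's estimates give $\mathbb E|H(it)-1|\le e^{-R^2}$ for $|t|\le2R$.

For $|\omega|,|t|\le R$ and $s=\omega+t$, it follows that
$$\mathbb Ee^{i\omega\theta+itL_1}=e^{(s^2-t^2)/2}\,\mathbb E\psi(s)+O(e^{-R^2})=e^{-t^2/2-\tau^2s^2/2}+O(e^{-R^2}).$$
Repeat the Fourier inversion above, smoothing at scale $e^{-R}$ and using (10) for $R<|t|\le e^{2R}$. This gives $|\mathrm{gap}|\le e^{-cR}$. ∎

### A.4 A peak function of every order between $\rho_*$ and $4$

Now fix $\rho\in(\rho_*,4)$. Put $\eta(\xi)=|\xi|^2$ if $\langle\xi\rangle\le1$, and $\eta(\xi)=\langle\xi\rangle^\rho$ otherwise. Note that $\eta\ge c\min(|\xi|^2,|\xi|)$.

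**Lemma A.4.** *There is a conjugation-invariant multiset $\mathcal Z$ of nonreal points, with at most $Cr^\rho$ points in $|\zeta|\le r$ for all $r>0$, such that*
$$\sum_{\zeta\in\mathcal Z}\log|E_1(y/\zeta^2+w/\zeta^3)|\le-c\,\eta(\xi)\qquad(\xi\in\mathbb R^2).$$

*Proof.* Write $U_u(\xi)=\sum_ju(z_j)$.

**Homogeneous functions.** Let $p>\rho_*$ and $\beta=\pi/p$. Define $h$ on $[0,\pi/2]$ by
$$h(\vartheta)=\begin{cases}\cos^{p-1}\!\beta\,\cos\big(p(\vartheta-\beta)+\beta\big),&\vartheta\le\beta,\\ \cos^p\vartheta,&\vartheta\ge\beta.\end{cases}$$
Extend it by reflection in both axes. It is $C^1$ at $\beta$ and $\pi/2$, and $h'(0+)>0$. Also
$$(\cos^p)''+p^2\cos^p=p(p-1)\cos^{p-2}.$$
Thus $h''+p^2h\ge0$, so $u=|z|^ph(\arg z)$ is subharmonic. Solving the same differential equation backward from $\beta$ shows that $h\le\cos^p$ on $[0,\beta]$. Hence
$$u(x+it)\le|x|^p,\qquad u(x)=-|x|^p\cos^p\beta.$$
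So $U_u<0$ on nonzero real triples. At $(z,\bar z,-2x)$ with $x=\operatorname{Re}z$, it is at most $\big(2-(2\cos\beta)^p\big)|x|^p$, which is negative unless $x=0$.

To handle $x=0$, add to $h$ a small multiple of $-\cos p(\vartheta-\pi/2)$, smoothly cut off inside $(\beta,\pi-\beta)$, and add its reflection. The cutoff varies only where $h''+p^2h>0$, so subharmonicity is kept. Then mollify and add a small constant. We obtain a smooth even $h$ with $h''+p^2h>0$ and $U_u<0$ on $\mathbb R^2\setminus\{0\}$.

**Changing the order near the origin.** These two conditions are convex in $h$ and open in $p$. A partition of unity therefore gives a smooth family $h_p$, $p\in[\rho,7]$, satisfying them.

Let $p_0:\mathbb R\to[\rho,7]$ be smooth, equal to $7$ on $(-\infty,0]$ and to $\rho$ on $[1,\infty)$. Put $p(s)=p_0(\epsilon s)$ and $I(s)=\int_0^sp$, and define
$$u(e^{s+i\vartheta})=e^{I(s)}h_{p(s)}(\vartheta).$$
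Its Laplacian in $(s,\vartheta)$ is $e^{I(s)}(h_p''+p^2h_p+O(\epsilon))$. As $\epsilon\to0$, the difference between $e^{-I(s)}u(e^sz)$ and $|z|^{p(s)}h_{p(s)}(\arg z)$ tends to zero, uniformly in $s$ and $|z|\le2$. For small fixed $\epsilon$, therefore, $\Delta u>0$ off the origin and $U_u(\xi)\le-c\,e^{I(\log\langle\xi\rangle)}$.

Subtract a small multiple of $\operatorname{Re}(z^4+z^6)$ times a radial cutoff equal to $1$ near the origin. This keeps $\Delta u>0$ off the origin, and by (2) it gives $U_u\le-c\eta$.

The measure $\nu=\Delta u/2\pi$ has density $\asymp|\zeta|^5$ near $0$ and $\asymp|\zeta|^{\rho-2}$ elsewhere. The function $\int\log|E_3(z/\zeta)|\,d\nu-u(z)$ is harmonic, vanishes at $0$, and is at most $C\min(|z|^4,|z|^\rho)$. It is therefore zero. By (3),
$$\int\log|E_1(y/\zeta^2+w/\zeta^3)|\,d\nu(\zeta)\le-c\,\eta(\xi).\tag{15}$$

**Deleting small zeros.** Write $x=y/\zeta^2+w/\zeta^3$. Then
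$$\log|E_1(x)|\ge-C\min(|x|,|x|^2)-\mathbf 1_{|\zeta|\le C\langle\xi\rangle}\sum_j\log_-|1-z_j/\zeta|.$$
Over $|\zeta|\le r_1$, the first term integrates to $O(r_1\min(|\xi|,|\xi|^2))$ and the second to $O(\min(r_1,\langle\xi\rangle)^7)$. Both are $O(r_1\eta)$. So (15) survives deletion of this disc, for a small fixed $r_1$.

**Discretizing.** Partition $|\zeta|>r_1$ symmetrically into polar cells with sides of order $\epsilon|\zeta|$, for a new small $\epsilon$. Move each cell's mass to a nonreal point of the cell, again symmetrically. This increases $\log|E_3(z/\zeta)|$ by at most
$$C\epsilon\min(|z/\zeta|^3,|z/\zeta|^4)+C\epsilon\,\mathbf 1_{|\zeta|\le4|z|}\,\frac{|\zeta|}{|z-\zeta|}.$$
Since $3<\rho<4$, the integral of this bound is $O(\epsilon|z|^\rho)$. For $\langle\xi\rangle\le r_1/4$, the power series of $\log E_1$ gives the better bound $O(\epsilon|\xi|^2)$. So the left side of (15) increases by at most $C\epsilon\eta$.

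The cell masses are bounded below. For a large integer $k$, round them up to multiples of $1/k$, each by a factor of at most $1+\epsilon$. This again adds at most $C\epsilon\eta$. For small $\epsilon$ the inequality persists, and multiplying the masses by $k$ gives $\mathcal Z$. ∎

### A.5 An exact decomposition across one scale

Let $\mathcal H$ be the class of functions $H=e^h\prod(1-z/\zeta)$. Here $h$ is a real polynomial with $h(0)=0$, and the product runs over finitely many nonreal conjugate pairs. The *cost* of $H$ is
$$\sum|\operatorname{Im}\zeta|^{-2}+\max_{|z|\le2}|h''|.$$
A *mixture* is a function $\int T_H\,d\Pi(H)$, where $\Pi$ is a finite positive measure on $\mathcal H$. Its cost is the supremum of the costs of its components. Products of mixtures are mixtures, and cost is subadditive under products.

By (2), $H=\exp(sz^2/2+tz^3/3)$ has $T_H=e^{sy+tw}$. So the moment generating function (mgf) of any compactly supported positive measure on $\mathbb R^2$ is a mixture. We will use the mgf of the uniform law on $[-1,1]^2$,
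$$B(\xi)=\frac{\sinh y}y\,\frac{\sinh w}w.$$

**Lemma A.5.** *For large $K$ there are an integer $d\asymp K^\rho$, with constants independent of $K$, and a mixture $X$ of finite cost with $X(0)=1$, such that $A(\xi)=X(\xi)B(K\circ\xi)$ has the following properties.*

*(i) $A$ is $T_Q$, for a polynomial $Q\in\mathcal H$, times the mgf of a law on $[-d/2,d/2]^2$.*

*(ii) $\Psi=A/B^d$ satisfies $0\le\Psi<1$ on $\mathbb R^2\setminus\{0\}$, and $1-\Psi\asymp|\xi|^4$ near $0$.*

*Proof.* Let $H_K=\prod_{\zeta\in\mathcal Z,\,|\zeta|\le K}E_3(z/\zeta)$. For $\langle\xi\rangle\le K/2$, the omitted zeros contribute $O(y^2K^{\rho-4}+w^2K^{\rho-6})$ to the sum in Lemma A.4. Hence $\log T_{H_K}\le-c\eta$ for $\langle\xi\rangle\le c'K$. Since $\log|E_1(x)|\le2|x|$, we also have $\log T_{H_K}\le CK^\rho|K^{-1}\circ\xi|$ everywhere.

Take $d_0=\lceil C_2K^\rho\rceil$ with $C_2$ large. Since $\log B\asymp\min(|\xi|^2,|\xi|)$ and $\rho>3$, it follows that
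$$f(\xi):=\log T_{H_K}(\xi)-d_0\log B(K^{-1}\circ\xi)\le-c\min(|\xi|^2,|\xi|).$$
Also $f(0)=0$, and $f$ is analytic and bounded in a complex neighborhood of $0$. All these bounds are uniform in $K$.

Let $k$ be a large integer, independent of $K$, and put $f_1=kf+\log B$. In suitable linear coordinates $x$, with $|x|\asymp\sqrt k\,|\xi|$,
$$f_1=-|x|^2/2+k^{-1/2}c_3(x)+O(|x|^4/k)\qquad(|x|\le c\sqrt k),$$
where $c_3$ is a cubic form with bounded coefficients.

Let $G_*(x)$ be the mgf of the uniform law on $[-\sqrt3,\sqrt3]^2$. It satisfies
$$\log G_*\le|x|^2/2-c\min(|x|^4,|x|^2).$$
Multiply the uniform density by $1+k^{-1/2}\pi_3$. Here $\pi_3$ is a cubic polynomial, orthogonal to all quadratic polynomials, chosen so that the new mgf $G$ has cubic term $-k^{-1/2}c_3$. For large $k$ the new density is positive, and $G/G_*=1+O(k^{-1/2})$ on $\mathbb R^2$.

We now bound $f_1+\log G$ in three ranges.

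- For $|x|\le1$, the quadratic and cubic terms cancel, and the sum is $\asymp-|x|^4$.
- For $1\le|x|\le c''\sqrt k$ with $c''$ small, the deficit in $\log G_*$ dominates the error terms, and the sum is negative.
- For larger $x$, we have $f_1\le-c\sqrt k\,|x|$ and $\log G\le\sqrt6\,|x|$.

Set $d=kd_0$ and $X(\xi)=(T_{H_K}^kG)(K\circ\xi)$. This gives (ii). The coefficients of $y$ and $w$ in the exponential factors of $A$ are at most $CkK^\rho+O(K^3)$, with $C$ independent of $C_2$. This gives (i). ∎

From now on $K$ is fixed, and constants may depend on it. The next lemma is a continuous analogue of Pólya's theorem. The fourth-order contact in (ii) makes the loss $N^{-2}$, which is small enough to iterate.

**Lemma A.6.** *For large $N$, the function $B^N\big(B^d-(1-C/N^2)A\big)$ is the mgf of a nonnegative function on $[-N-d,N+d]^2$.*

*Proof.* Put $N'=N+d$. By (i), $B^{N'}$ and $B^NA$ are the mgfs of continuous real functions $b$ and $a$ supported in that square. We show that $a\le(1+C/N^2)b$.

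For $x$ in the open square, choose real $\xi$ with $N'\nabla\log B(\xi)=x$. Let
$$\chi(t)=B(\xi+it)e^{-it\cdot x/N'}/B(\xi).$$
This is the characteristic function of the tilted and centered uniform law. Fourier inversion gives
$$\frac{a(x)}{b(x)}=\frac1I\int\chi(t)^{N'}\Psi(\xi+it)\,dt,\qquad I=\int\chi(t)^{N'}dt.$$

The first coordinate of the tilted law has variance $\asymp(1+y^2)^{-1}$. Its characteristic function has squared modulus
$$\frac{y^2+(y/\sinh y)^2\sin^2t}{y^2+t^2}\le\Big(1+\frac{ct^2}{1+y^2}\Big)^{-1}.$$
This follows from $(y/\sinh y)^2\le(1+y^2/3)^{-1}$ and $\sin^2t\le t^2/(1+t^2/3)$. The second coordinate is the same, with $w$ in place of $y$.

A log-concave density on $\mathbb R$ is, at its mean, at least $1/e$ times its maximum (Fradelizi, 1997). It is therefore at least a constant divided by its standard deviation. Applying this to the $N'$-fold sums gives $I\ge c(1+|y|)(1+|w|)/N$. So for fixed $j$ and large $N$,
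$$\frac1I\int|\chi|^N|t|^j\,dt\le C_j\Big(\frac{1+|\xi|}{\sqrt N}\Big)^j.\tag{16}$$

By (i), $|A(\xi+it)|\le C(1+|t|)^Ce^{-|\xi|}B(\xi)^d$. Hence (16) gives $a/b\le1$ whenever $\xi$ lies outside a fixed ball.

For $\xi$ in that ball, the range $|t|>1$ contributes $O(e^{-cN})$. For $|t|\le1$, (ii) gives $|\Psi(\xi+it)-\Psi(\xi)|\le C|t|(|\xi|+|t|)^3$. Therefore
$$a/b\le1-c|\xi|^4+C\big(|\xi|^3N^{-1/2}+N^{-2}\big)\le1+C'N^{-2}.\qquad∎$$

Write $A'=(1-C/N^2)A$. The telescoping identity
$$B^N\big(B^{dN}-A'^N\big)=B^N(B^d-A')\sum_{j<N}B^{dj}A'^{\,N-1-j}$$
and Lemma A.6 now give
$$B(\xi)^{(d+1)N}=(1-C/N^2)^N\,(BX)(\xi)^N\,B(K\circ\xi)^N+\text{a mixture}.\tag{17}$$
Every component on the right is $Q^je^h$, where $j\le N$ and $h$ is a cubic with coefficients $O(N)$.

### A.6 Iterating over scales

Write $d+1=K^{\rho'}$. By the choice of $\rho$ and $K$, the exponent $\rho'\in(\rho_*,4)$ can be arbitrarily close to $\rho_*$.

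Fix a large constant $N_*$. For a large integer $\ell_0$, put $N_\ell=N_*(d+1)^{\ell_0-\ell}$ and $N=N_0$. Let $R^2=C_3N$ with $C_3$ large, and set
$$r=R/K^{\ell_0}\asymp R^{1-2/\rho'}.$$

**Lemma A.7.** *There is a finite positive measure $\Pi$ on functions $J\in\mathcal H$ with $J'(0)=0$ that has the following properties.*

*(a) For real $|x|,|t|\le R$, we have $|(\log J)''(x)|\le1/20$ and*
$$\big|J(x+it)e^{-itJ'(x)/J(x)}/J(x)-1\big|\le e^{t^2/20}-1.$$

*(b) For real $|t_j|\le R$ with $t_1+t_2+t_3=0$,*
$$\Big|\int\prod_jJ(it_j)\,d\Pi-1\Big|\le e^{-cR^2+\sum t_j^2/4}.$$

*(c) Uniformly in $J$, $\log J(z)=v_Jz^2/2+c_Jz^3+O(|z/r|^4)$ for $|z|\le cr$. Moreover,*
$$\int v_J^2\,d\Pi\le Cr^{-4},\qquad\int c_J^2\,d\Pi\le Cr^{-6},\qquad\Pi\big(|v_J|\ge r^{-2}/2\big)\ge c.$$

*Proof.* **The cascade.** Apply (17) successively at $K^\ell\circ\xi$, for $\ell=0,\dots,\ell_0-1$, with $N_{\ell+1}$ in place of $N$. This yields
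$$B(\xi)^N=X_1(\xi)\,B(K^{\ell_0}\circ\xi)+X_2(\xi),\tag{18}$$
where $X_1$ and $X_2$ are mixtures and $X_1(0)\ge1-\sum_\ell C/N_\ell\ge1/2$. All costs are at most $C\sum_\ell N_\ell K^{3\ell}\le CN$, because $\rho'>3$.

**The outermost scale.** We use these standard facts about the Airy function:

- It is bounded on $\mathbb R$ and positive on $[0,\infty)$.
- $\operatorname{Ai}(x)\asymp x^{-1/4}e^{-2x^{3/2}/3}$ for $x\ge1$.
- $\int\operatorname{Ai}(x)e^{tx}dx=e^{t^3/3}$ for $t>0$.

Define
$$a(s)=N^{-1/3}\operatorname{Ai}\big(N^{-1/3}(s+4N)\big)\,e^{2(s+4N)-8N/3}.$$
Its mgf is $\exp(N(2y^2+y^3/3))$ for $y>-2$. The facts above also give
$$a(s)\ge cN^{-1/2}e^{-s^2/2N}\quad(|s|\le N),$$
$$\int_{|s|>N}(1+s^2)|a(s)|e^{sy}\,ds\le e^{-cN+4N|y|}\quad(-1\le y\le0).$$

Let $G_0$ be the mgf of $a$ times the $\mathcal N(0,N)$ density in the second coordinate, restricted to $[-N,N]^2$. A sum of $N$ uniform variables on $[-1,1]$ has density at most $CN^{-1/2}e^{-s^2/2N}$, by Fourier inversion with tilt $s/N$. Hence $G_0-cB^N$ is a mixture of cost $O(N)$.

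Let $W(z)=\exp(-N(z^4+z^6/6))$. By (2),
$$T_W=\exp\big(-N(2y^2+y^3/3+w^2/2)\big),$$
which is the reciprocal of the unrestricted mgf. So for $y\in[-1,0]$ and imaginary $w$ with $|w|\le|y|$,
$$T_WG_0=1+O\big(e^{-cN+CN|y|}\big).\tag{19}$$
By (18), $T_WG_0$ is a mixture of cost $O(N)$ that contains the term $cT_WX_1B(K^{\ell_0}\circ\xi)$.

Multiply each component $H$ by a factor $e^{az}$ so that $H'(0)=0$. This changes neither $T_H$ nor the cost. Set $J(z)=H(z/R)$, and let $\Pi$ be the resulting measure.

**Verification.** For (a), each zero $\zeta$ of $J$ contributes a factor $E_1(it/(\zeta-x))$ to the ratio, and $|E_1(z)-1|\le e^{|z|^2}-1$. Bounds of this form multiply by adding their exponents. Taylor's theorem handles the exponential factor. The total exponent is at most $CNt^2/R^2$, and $(\log J)''$ is likewise at most $CN/R^2$ in modulus. So (a) holds for large $C_3$.

For (b), the triple $it_j/R$ has $y=-\sum t_j^2/2R^2\in[-1,0]$, and its $w$ is imaginary with $|w|\le|y|$. Apply (19).

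For (c), level $\ell$ contributes $O(N_\ell)$ zeros of modulus $\asymp RK^{-\ell}$. Since $\rho'<4$, we get $\sum|\zeta|^{-4}+NR^{-4}\le Cr^{-4}$, which gives the expansion.

The coefficients of $y^2$ and $w^2$ in $T_J$ are therefore $v_J^2/2+O(r^{-4})$ and $9c_J^2/2+O(r^{-6})$. Their $\Pi$-integrals are $O(e^{-cN})$, because restricting to $[-N,N]^2$ changes moments of order at most two by that amount. This proves the two moment bounds.

Finally, on the part of $\Pi$ containing $B(K^{\ell_0}\circ\xi)$, the coefficient $v_J$ has an independent summand that is uniform on $[-r^{-2},r^{-2}]$. That part has mass at least $c$. ∎

### A.7 The hard population

**Nonnegative densities.** Put $M_J(z)=e^{z^2/2}J(z)$ and
$$g_J(x)=\frac1{2\pi}\int_{-R}^RM_J(it)e^{-itx}\,dt,\qquad\tilde g_J=\max(g_J,0)\,\mathbf 1_{|x|\le R/5}.$$
By Lemma A.7(a), $\|g_J\|_2+\|g_J\|_\infty\le C$. We claim that $\|g_J-\tilde g_J\|_\infty\le e^{-cR^2}$.

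Shift the contour to $\operatorname{Re}z=a$, where $a$ has the sign of $x$ and $|a|\le R/4$. By (a), the two horizontal pieces are $O(e^{-cR^2})$.

If $|x|\le R/5$, choose $a$ with $a+J'(a)/J(a)=x$. The vertical piece is then at least
$$\frac{M_J(a)e^{-ax}}{2\pi}\int_{-R}^Re^{-t^2/2}\big(2-e^{t^2/20}\big)\,dt>0.$$
If $|x|>R/5$, take $|a|=R/5$. The vertical piece is then at most $Ce^{21a^2/40-a^2}$ in modulus. This proves the claim.

**The population.** Let $b=1/(1+3\tau^2)$ and $k=\sqrt{1-b}$. An ad of type $(J,s)$ has score law
$$P(dx)=\frac{e^{-bx^2/2}\,\tilde g_J(kx-s)\,dx}{Z(J,s)},$$
where $Z(J,s)$ is the normalizing constant. Draw the type with probability proportional to $Z(J,s)^3\,d\Pi\,ds$. Then $Q_3$ has density proportional to
$$e^{-b\sum x_j^2/2}\iint\prod_{j=1}^3\tilde g_J(kx_j-s)\,ds\,d\Pi.\tag{20}$$
With $n$ in place of $\tilde g_J$, this is exactly the Gaussian population. Indeed, $e^{-bx^2/2}n(kx-s)=e^{-bs^2/2}n(x-ks)$ and $k^2/3b=\tau^2$.

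Replacing $\tilde g_J$ by $g_J$ changes the double integral in (20) by $O(e^{-cR^2})$, uniformly in $x$. After that replacement, it is a Fourier integral over the plane $t_1+t_2+t_3=0$. By Lemma A.7(b), it is uniformly within $O(e^{-cR^2})$ of its Gaussian counterpart. Integrating against the prefactor in (20) gives
$$d_{\mathrm{TV}}(Q_3,\Gamma_3)\le e^{-cR^2},$$
and also the moment bound in Assumption 3.1. Choose the least $\ell_0$ for which $e^{-cR^2}\le\delta$. Then $R^2\asymp\log1/\delta$.

*Proof of the lower bounds in Theorem 4.1.* Let $\mathcal G$ be the set of types with
$$|v_J|\le r^{-1},\qquad|c_J|\le r^{-2.6},\qquad|s|\le\tfrac14\sqrt{\log r}.$$
In the integral defining $g_J$, use Lemma A.7(c) for $|t|\le\log r$ and (a) for larger $t$. On $\mathcal G$, this shows that $\tilde g_J$ is uniformly within $r^{-5/2}$ of the $\mathcal N(0,1+v_J)$ density.

For that density, the tilted law is normal with variance $(b+k^2/(1+v_J))^{-1}$. Consequently, on $\mathcal G$,
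$$Z=e^{-bs^2/2}\big(1+\tilde O(r^{-1})\big),\qquad\theta=ks+o(1),\qquad v=k^2v_J(1+o(1))+O(r^{-2.4}).\tag{21}$$
Moreover, $P$ is within $O(r^{-2.4})$ of that normal law in total variation. The clipping of Section A.3 changes these estimates by $O(e^{-cR^2})$.

The first estimate in (21), Lemma A.7(c) and Chebyshev's inequality give $\mathbb P(\mathcal G^c)\le Cr^{-c_1}$, where $c_1>0$ depends only on $\tau$. They also give $\mathbb P(\mathcal G,\ |v_J|\ge r^{-2}/2)\ge c$. On this last event, $P$ is at Kolmogorov distance at least $cr^{-2}$ from every unit-variance normal law. Letting $\rho'\downarrow\rho_*$ proves the lower bound in (b).

For (a), apply Lemma A.3 with an exponent just below $\rho_*$. Hölder's inequality gives
$$\mathbb E[v^2;\mathcal A\setminus\mathcal G]=\tilde O\big(r_*^{-4}r^{-c_1/5}\big).$$
Since $v$ is bounded on $\mathcal G$, we also have $\mathbb E[v^2;\mathcal G\setminus\mathcal A]=\tilde O(r_*^{-6})$. When both exponents are close enough to $\rho_*$, these two terms and the remainder in (12) are $o(r^{-4})$.

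The set $\mathcal G$ is a product $\mathcal G_0\times\{|s|\le\frac14\sqrt{\log r}\}$, and $D$ is bounded and Lipschitz. So (12) and (21) give
$$\mathrm{gap}=\frac{k^4}{24}\,\mathbb ED(\Theta)\int_{\mathcal G_0}v_J^2\,d\Pi+o(r^{-4}).$$
By Lemma A.7(c), the integral is $\asymp r^{-4}\asymp(\log1/\delta)^{-(2-4/\rho')}$. For regular $\alpha$ its coefficient is nonzero. Letting $\rho'\downarrow\rho_*$ completes the proof. ∎

### A.8 Proof of Corollary 5.1

By the Vapnik–Chervonenkis inequality for orthants, $d_K(\hat Q_S,Q_S)\le m^{-1/3}$ with probability at least $9/10$ for large $m$, uniformly over populations. On this event, Algorithm 1 does not abstain on the Gaussian population. On the same event, any value it reports has relative error at most $\Delta_S(2m^{-1/3})+O(m^{-1/3})$. Theorem 4.1 and Proposition 4.2 now give the two upper bounds.

For the lower bound, take any certificate with $S=3$, and the hard population with $\delta=1/(10m)$. We may assume $m$ is large, since a rule can ignore extra draws. The two sample laws differ by at most $1/10$ in total variation.

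Under the Gaussian population, the rule reports a value within relative error $\varepsilon$ of the Gaussian click rate with probability at least $8/10$. Under the hard population, it therefore does so with probability at least $7/10$. With probability at least $6/10$, that value is also within relative error $\varepsilon$ of the hard population's click rate.

The two click rates thus differ by $O(\varepsilon)$. Theorem 4.1 then gives $(\log m)^{-\gamma-o(1)}\le C\varepsilon$. Finally, $m_2\ge m_3$ because a rule can ignore the third model. ∎
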